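# A Sharp Accuracy Threshold for Independent Learning in Performative Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a performative Markov potential game (MPG), rewards and transitions respond to the joint policy that the agents deploy. We determine, up to a universal constant, how accurately a performatively stable equilibrium (PSE) can be learned in polynomially many deployments. With $n$ agents, $S$ states and entrywise sensitivity $\delta$, the threshold is $\Theta(\delta\sqrt{nS})$. For $\epsilon\ge 20\delta\sqrt{nS}$, agents that observe only their own action values reach an $\epsilon$-PSE in $\widetilde O(1/\epsilon)$ rounds and stay there, with no dependence on a distribution mismatch coefficient. For $\epsilon$ below a small constant multiple of $\delta\sqrt{nS}$, even a centralized learner that sees each induced game in full needs $e^{\Omega(nS)}$ deployments. This answers the question of Sahitaj et al. (2025) on finite-time last-iterate convergence in general performative MPGs.

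## 1 Introduction

Agents that learn in a shared environment affect one another. They may also affect the environment itself, as when the users of competing services adapt to the policies those services run. Sahitaj et al. (2025) model this situation by a family of MPGs indexed by the deployed policy. The agents seek a PSE, that is, a profile that is an equilibrium of the game it induces.

Their main guarantee for independent policy gradient ascent (IPGA) concerns the best iterate. It requires $O(1/\epsilon^2)$ rounds and leaves an error floor proportional to the square root of the sensitivity. They prove finite-time last-iterate convergence only when transitions do not depend on actions, and ask about the general case. Mandal (2026) has since obtained a floor that is linear in a sensitivity parameter, but it is multiplied by a distribution mismatch coefficient.

We identify the optimal floor and attain it in the last iterate. Our contributions are summarized below and in Table 1.

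- **Simultaneous Learning.** A thresholded update improves both terms of the IPGA regret bound. It also stops at an approximate PSE in finite time, for arbitrary transitions (Theorem 1).
- **Optimal Accuracy.** A staggered natural policy gradient method reaches any accuracy $\epsilon\ge20\delta\sqrt{nS}$ in $\widetilde O(1/\epsilon)$ rounds. It needs no mismatch, visitation or suboptimality-gap condition (Theorem 2).
- **Matching Lower Bound.** Improving this floor by more than a universal constant takes exponentially many deployments, for every discount factor (Theorem 3).
- **Consequences for Floor-Free Bounds.** Sahitaj et al. also state bounds in which the regret vanishes at any sensitivity. Section 5.2 shows that these statements do not hold.

**Table 1.** Each method reaches accuracy $\epsilon$ when $\epsilon$ exceeds a constant multiple of its floor. Constants and logarithms are omitted. Here $H=1/(1-\gamma)$, $C_\Phi$ bounds the range of the potential, and $A$ counts actions. The mismatch coefficients satisfy $\tilde\kappa\le\bar\kappa:=\min\{\kappa,S\}$. The assumption of Sahitaj et al. implies ours with $\delta=\delta_{r,p}$. Mandal's $\epsilon_L$ is a different parameter, which measures the sensitivity of the potential.

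| Method | Floor | Rounds | Guarantee |
|---|---|---|---|
| Sahitaj et al. (2025, Thm. 3) | $H^5n^2\sqrt{\bar\kappa^3AS\delta_{r,p}}$ | $\bar\kappa^4nAC_\Phi H^6/\epsilon^2$ | regret, best iterate |
| Mandal (2026, Table 1) | $\kappa\,\epsilon_L\sqrt{nS}$ | $\kappa^2nSH/\epsilon^2$ | global mixed stability |
| Theorem 1 | $H\delta\sqrt{nS}$ | $\tilde\kappa nC_\Phi H^4/\epsilon^2$ | regret |
| Theorem 1 | $H\delta\sqrt{nS}$ | $SnC_\Phi H^4/\epsilon^2$ | last iterate |
| **Theorem 2** | $\delta\sqrt{nS}$ (optimal) | $nC_\Phi H^2/\epsilon$ | last iterate |

## 2 Related Work

**Markov Potential Games.** Without performative effects, independent gradient methods find an $\epsilon$-equilibrium in $O(1/\epsilon^2)$ oracle rounds (Leonardos et al., 2022; Ding et al., 2022). Sun et al. (2023) obtain $O(1/\epsilon)$ under a suboptimality-gap condition. Etesami (2026) removes the mismatch coefficient, with an added error term measuring the influence of one agent on the transitions.

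Counting sequential $\epsilon$-improvements of a potential is a classical argument. It appears in near-potential games (Candogan et al., 2013), Markov games (Song et al., 2022; Guo et al., 2023) and lazy no-regret dynamics (Anagnostides et al., 2026b). We use it as an outer loop. The new step is to compute a best response with optimal-order error from on-policy action values, when every trial policy changes the environment.

**Performative Prediction.** Stability under decision-dependent data was introduced by Perdomo et al. (2020). Anagnostides et al. (2026a) encode fixed-point problems and variational inequalities as stability problems. They deduce PPAD-hardness and, through Hirsch et al. (1989), an exponential query lower bound. We also encode a variational inequality. To obtain the factor $\sqrt{nS}$, we construct a hard instance in which *every coordinate* is Lipschitz in the *average* change of the input.

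**Performative Reinforcement Learning.** The single-agent model is due to Mandal et al. (2023). The closest works to ours are Sahitaj et al. (2025) and Mandal (2026). The latter also proves a lower bound on the floor, using performative transitions and trajectory feedback. Our lower bound holds with fixed transitions, Lipschitz rewards and full information.

## 3 Formal Setting

### 3.1 Performative Markov Potential Games

There are $n$ agents, a set $\mathcal S$ of $S$ states, an initial distribution $\rho$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Each agent has at most $A_{\max}$ actions, and $\Pi$ is the set of profiles of stationary policies.

A deployed profile $\bar\pi$ induces a game $\mathcal G(\bar\pi)$ with rewards $r_{i,\bar\pi}(s,a)\in[0,1]$ and kernel $P_{\bar\pi}$. When $\pi$ is played in this game, we write $V^\pi_{i,\bar\pi}$ and $Q^\pi_{i,\bar\pi}$ for the value functions of agent $i$, and $d^\pi_{\rho,\bar\pi}$ for the normalized discounted state distribution. The marginal action value is
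$$\bar Q^\pi_{i,\bar\pi}(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\,Q^\pi_{i,\bar\pi}(s,a_i,a_{-i}).$$

Each $\mathcal G(\bar\pi)$ has a potential $\Phi_{\bar\pi}$: for all $i,\pi,\pi_i',s$,
$$\Phi_{\bar\pi}^{\pi_i',\pi_{-i}}(s)-\Phi_{\bar\pi}^{\pi}(s)=V_{i,\bar\pi}^{\pi_i',\pi_{-i}}(s)-V_{i,\bar\pi}^{\pi}(s).$$
Let $C_\Phi$ bound all differences $|\Phi^\pi_{\bar\pi}(s)-\Phi^{\pi'}_{\bar\pi}(s)|$. One can always take $C_\Phi=nH$. The mismatch coefficients are
$$\kappa=\sup_{\pi,\bar\pi}\|d^\pi_{\rho,\bar\pi}/\rho\|_\infty,\qquad \tilde\kappa=\inf_\nu\sup_{\pi,\bar\pi}\|d^\pi_{\rho,\bar\pi}/\nu\|_\infty,$$
where $\nu$ ranges over state distributions.

### 3.2 Solution Concept and Learning Objective

Define
$$\mathrm{Gap}(\pi)=\max_i\max_{\pi_i'}\Big(V_{i,\pi}^{\pi_i',\pi_{-i}}(\rho)-V_{i,\pi}^{\pi}(\rho)\Big),\qquad \mathrm{PReg}(T)=\frac1T\sum_{t=1}^T\mathrm{Gap}(\pi^t).$$
A profile is an $\epsilon$-PSE if its gap is at most $\epsilon$. Every gap is at most $\min\{H,C_\Phi\}$, so we assume $0<\epsilon\le\min\{H,C_\Phi\}$ throughout.

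We use the oracle of Sahitaj et al. In round $t$ the agents deploy $\pi^t$, and agent $i$ observes only $\bar Q_i^t:=\bar Q^{\pi^t}_{i,\pi^t}$. From this it computes $V_i^t(s)=\langle\pi_i^t(\cdot|s),\bar Q_i^t(s,\cdot)\rangle$. Agents do not communicate. Ties are broken by a fixed rule.

### 3.3 Sensitivity

We measure the distance between two induced games by
$$D(\pi,\pi')=H\max_{i,s,a}\Big(|r_{i,\pi}(s,a)-r_{i,\pi'}(s,a)|+\gamma H\|P_\pi(\cdot|s,a)-P_{\pi'}(\cdot|s,a)\|_1\Big).$$

**Assumption 1 (Entrywise sensitivity).** For all $\pi,\pi'\in\Pi$, we have $D(\pi,\pi')\le\delta\|\pi-\pi'\|_2$.

Sahitaj et al. assume that the whole reward and transition arrays are $\omega_r$- and $\omega_p$-Lipschitz in Euclidean norm. We call this *Euclidean sensitivity*. It implies Assumption 1 with their constant $\delta_{r,p}=H(\omega_r+\gamma H\sqrt S\,\omega_p)$.

Our upper bounds use only the range $\Lambda:=\sup_{\pi,\pi'}D(\pi,\pi')$, so they do not require continuity. The diameter of $\Pi$ is at most $\sqrt{2nS}$. Hence Assumption 1 gives
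$$\Lambda\le\delta\sqrt{2nS}.$$

The following lemma relates the feedback to any fixed induced game. Part (b) is essentially Lemma 2 of Sahitaj et al. The smaller error in part (a) is what leads to the optimal floor.

**Lemma 1.** *Fix $\bar\pi,\pi\in\Pi$ and an agent $i$. Let $(r,P)$ be the MDP that $i$ faces in $\mathcal G(\bar\pi)$ against $\pi_{-i}$. Let $Q=\bar Q^\pi_{i,\pi}$ and $V=V^\pi_{i,\pi}$. Then*

*(a)* $\|Q-r-\gamma PV\|_\infty\le\Lambda/H$;

*(b)* $\|V-V^\pi_{i,\bar\pi}\|_\infty\le\|Q-\bar Q^\pi_{i,\bar\pi}\|_\infty\le\Lambda$.

All proofs are in Appendix A.

## 4 Independent Learning Methods

### 4.1 Simultaneous Thresholded Updates

The first method adds a threshold to conservative policy iteration (Kakade and Langford, 2002). Let $a_i^t(s)$ maximize $\bar Q_i^t(s,\cdot)$, and let $g_i^t(s)=\max_{a_i}\bar Q_i^t(s,a_i)-V_i^t(s)$. In every round, every agent updates every state by
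$$\pi_i^{t+1}(\cdot|s)=\begin{cases}(1-\eta)\,\pi_i^t(\cdot|s)+\eta\,\mathbf 1_{a_i^t(s)}&\text{if }g_i^t(s)>\epsilon/H,\\ \pi_i^t(\cdot|s)&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 1.** *Let $\epsilon\ge8H\Lambda$ and $\eta=\epsilon/(8nH^3)$. From any initial profile, the dynamics (1) satisfy, for all $T$,*
$$\mathrm{PReg}(T)\le\epsilon+\frac{16\,\tilde\kappa\,nC_\Phi H^4}{\epsilon T}.$$
*Moreover, all iterates with $t\ge1+16SnC_\Phi H^4/\epsilon^2$ equal the same $\epsilon$-PSE.*

Tuning $\epsilon$ gives $\mathrm{PReg}(T)\le8H\Lambda+8H^2\sqrt{\tilde\kappa nC_\Phi/T}$.

### 4.2 Staggered Natural Policy Gradients

Update (1) acts on single observations. Their error $\Lambda$ can accumulate over the horizon, which causes the extra factor $H$ in the floor. To remove it, we average observations, since averaging preserves the Bellman residual bound of Lemma 1(a).

Set
$$\ell=1+\ln A_{\max},\qquad\alpha=\frac1{16H^2\ell},\qquad\epsilon_k=2H\Big(1-\frac\alpha4\Big)^k,\qquad\tau_k=\frac{\epsilon_k}{4\ell}.$$
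Let $K$ be the least integer with $\epsilon_K\le\epsilon/(5H)$. Thus $K\le\lceil64H^2\ell\ln(10H^2/\epsilon)\rceil$.

**Procedure RESPOND$(\sigma^0)$.** Write $Q_k$ for the feedback to the policy $\sigma^k$, and put $V_k(s)=\langle\sigma^k(\cdot|s),Q_k(s,\cdot)\rangle$.

1. Deploy $\sigma^0$ and set $(q_0,v_0)=(Q_0,V_0)$.
2. For $k=0,\dots,K-1$, deploy $\sigma^{k+1}(a|s)\propto\exp(q_k(s,a)/\tau_k)$ and set
$$(q_{k+1},v_{k+1})=(1-\alpha)(q_k,v_k)+\alpha(Q_{k+1},V_{k+1}).$$
3. Return $v_K$ and a policy $\hat\sigma$ that is greedy for $q_K$.

This is a variant of entropy-regularized natural policy gradient (Cen et al., 2022) with a decreasing temperature. The use of averaging to limit error propagation also appears in Vieillard et al. (2020).

**Lemma 2.** *Let $(r,P)$ be an MDP with optimal value $V^*$. Suppose that every observation satisfies $0\le Q_k\le H$ and $\|Q_k-r-\gamma PV_k\|_\infty\le\epsilon/(14H)$. Then, in this MDP,*
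$$\|V^*-v_K\|_\infty\le\epsilon/3\qquad\text{and}\qquad\|V^{\hat\sigma}-v_K\|_\infty\le\epsilon/3.$$

**The staggered method.** Each agent keeps an incumbent policy, which is initially arbitrary. There are $J=\lfloor4C_\Phi/\epsilon\rfloor+1$ sweeps, each consisting of $n$ blocks of $K+1$ rounds. In block $i$, agent $i$ runs RESPOND from its incumbent while the others deploy theirs. It adopts $\hat\sigma$ as its new incumbent exactly when
$$v_K(\rho)>V_0(\rho)+2\epsilon/3.\tag{2}$$
After the last sweep, all agents keep deploying their incumbents.

**Theorem 2.** *Let $\epsilon\ge14\Lambda$; under Assumption 1, it suffices that $\epsilon\ge20\delta\sqrt{nS}$. After*
$$T_0=nJ(K+1)=O\Big(\frac{nC_\Phi H^2}{\epsilon}\,(1+\ln A_{\max})\ln\frac{10H^2}{\epsilon}\Big)$$
*rounds, the staggered method deploys the same $\epsilon$-PSE in every round.*

Consequently $\mathrm{PReg}(T)\le\epsilon+HT_0/T$. Tuning $\epsilon$ gives
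$$\mathrm{PReg}(T)\le20\,\delta\sqrt{nS}+\widetilde O\Big(\sqrt{nC_\Phi H^3/T}\Big).$$

Unlike (1), this method requires each agent to know $\rho$, the round number and its own index. The index can be dispensed with. Give each sweep $\lceil n^2/p\rceil$ blocks, and let every agent privately choose one of them uniformly at the start. With probability at least $1-p$ the choices are distinct. Theorem 2 then holds with $T_0$ larger by a factor $O(n/p)$.

## 5 Lower Bounds

### 5.1 Optimality of the Floor

A *fully informed learner* is any randomized algorithm that controls all agents and observes all of $\mathcal G(\pi^t)$ after deploying $\pi^t$. A final output counts as one more deployment.

**Theorem 3.** *There are universal constants $c,N_0>0$ with the following property. Let $nS\ge N_0$, $\gamma\in[0,1)$ and $0<\delta\le H/\sqrt{nS}$. For every fully informed learner, there is a performative MPG satisfying Assumption 1 on which, with probability at least $0.9$,*
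$$\mathrm{Gap}(\pi^t)\ge2^{-35}\,\delta\sqrt{nS}\qquad\text{for all }t\le e^{cnS}.$$
*This game has two actions per agent, and both $\rho$ and all transition distributions are uniform.*

Theorems 2 and 3 match in $\delta$, $n$, $S$ and $\gamma$. We have not optimized the constants. The main ingredient is the following lemma.

**Lemma 3.** *Let $d,L$ be positive integers, $m=2^{12}$ and $N=dm$. There is a random map $\psi:[-1,1]^N\to[-2,2]^N$ with the following properties.*

*(i) Every realization satisfies $\|\psi(x)-\psi(x')\|_\infty\le512\,\|x-x'\|_1/N$.*

*(ii) Suppose that an algorithm evaluates $\psi$ at $L$ adaptively chosen points. With probability at least $1-3L^2e^{-d/2^{19}}$, each of these points satisfies*
$$\mathrm{Res}(x):=\frac1N\sum_{j=1}^N\big(|\psi_j(x)|-x_j\psi_j(x)\big)\ge2^{-24}.$$

*Proof sketch.*

- We construct a Lipschitz self-map of the cone over a long path, whose approximate fixed points all lie at the far end. The hidden path follows Hirsch et al. (1989), and the map is in the spirit of Lin and Sternfeld (1985).
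- We embed the cone with a code, as Rubinstein (2016) does for paths. Our map reads its input only through correlations with the codewords, which gives (i).
- With random codewords, each query reveals at most one new codeword with high probability. This is the zero-chain argument used by Carmon et al. (2020).

### 5.2 Consequences under Euclidean Sensitivity

The floor persists under the stronger assumption of Sahitaj et al., already for one agent.

**Corollary 1.** *Let $n=1$ and let $S$ be sufficiently large. For every fully informed learner and each item below, there is a game with Euclidean sensitivity constant $\delta_{r,p}$ on which the item holds with probability at least $0.9$.*

*(a) For $0<\delta_{r,p}\le H$, the gap is at least $2^{-36}\delta_{r,p}$ during the first $e^{cS}$ rounds. In this game $\kappa=1$ and all state distributions are uniform.*

*(b) For sufficiently small $\delta_{r,p}$, the gap is $\Omega(\gamma\,\delta_{r,p}\sqrt S/\log S)$ during the first $S^{\Omega(\log S)}$ rounds.*

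Independent natural policy gradient (INPG), which updates $\pi_i^{t+1}\propto\pi_i^t\exp(\eta H\bar Q_i^t)$, can also cycle forever.

**Proposition 1.** *For every $\eta\in(0,1]$, there is a two-agent, one-state, common-reward performative game with the following property. Its constant $\delta_{r,p}$ is bounded independently of $\eta$, and INPG started at the uniform profile satisfies $\mathrm{Gap}(\pi^t)\ge1/200$ and $\min_{i,a_i}\pi_i^t(a_i)\ge1/9$ for all $t$.*

Theorem 3 of Sahitaj et al. is displayed with a term $\mathcal W_{r,p}$ proportional to $T$, which gives the floor in Table 1. Their errata remove the factor $T$. That version, and their Theorem 5, would give arbitrarily small regret in polynomially many rounds, contradicting Corollary 1(a). Their Theorem 4 asserts vanishing regret for INPG when greedy actions keep probability bounded away from zero, contradicting Proposition 1.

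The discrepancy can be traced to two steps in their proofs. The IPGA argument bounds a sum of norms by the norm of the sum. The INPG arguments apply Pinsker's inequality without its square root.

## 6 Conclusion

Under entrywise sensitivity, $\delta\sqrt{nS}$ separates accuracies that non-communicating agents reach in $\widetilde O(1/\epsilon)$ rounds from accuracies that require exponentially many deployments.

Three questions remain. Our simultaneous method loses a factor $H$ in the floor, and we do not know whether staggering is needed to avoid this. Under Euclidean sensitivity and for fixed $\gamma>0$, our floor is optimal in $\delta_{r,p}$ and, up to a logarithm, in $S$, but its dependence on $n$ may be improvable. Finally, our upper bounds use exact action values, and we have not studied the number of trajectories needed without that oracle.

## Appendix A: Proofs and Derivations

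### A.1 Feedback Error: Proof of Lemma 1

Let $(r',P')$ be the MDP that agent $i$ faces in $\mathcal G(\pi)$ against $\pi_{-i}$. Then $Q=r'+\gamma P'V$ and $0\le V\le H$. Both MDPs average over the same $\pi_{-i}$, so
$$\|Q-r-\gamma PV\|_\infty=\|r'-r+\gamma(P'-P)V\|_\infty\le D(\pi,\bar\pi)/H.$$
This proves (a).

The first inequality in (b) follows by averaging over $\pi_i$. Subtracting the Bellman equation $\bar Q^\pi_{i,\bar\pi}=r+\gamma PV^\pi_{i,\bar\pi}$ and using (a) gives
$$\|Q-\bar Q^\pi_{i,\bar\pi}\|_\infty\le\Lambda/H+\gamma\|Q-\bar Q^\pi_{i,\bar\pi}\|_\infty.$$
Rearranging proves the second inequality. ∎

### A.2 Simultaneous Updates: Proof of Theorem 1

We use the performance difference identity (Kakade and Langford, 2002). In a fixed game, if $\pi'$ differs from $\pi$ only for agent $i$, then
$$V_i^{\pi'}-V_i^\pi=\sum_{h\ge0}(\gamma P^{\pi'})^hw,\qquad w(s)=\langle\pi_i'(\cdot|s)-\pi_i(\cdot|s),\bar Q_i^\pi(s,\cdot)\rangle,\tag{3}$$
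where $P^{\pi'}$ is the state transition matrix under $\pi'$.

Put $\tau=\epsilon/H$, so that $\Lambda\le\tau/8$ and $n\eta H^2=\tau/8$. Let $\hat g_i^t=g_i^t\,\mathbf 1\{g_i^t>\tau\}$. Fix one reference game $\mathcal G(\bar\pi)$ for the entire run.

**Potential improvement.** For a round $t$, let $\pi^{(j)}$ be the profile in which exactly the agents $1,\dots,j$ have applied (1). At each state, the joint action distributions of $\pi^{(j)}$ and $\pi^t$ are within total variation distance $n\eta$.

Consider the values of any one agent under these two profiles in the reference game. Their sup-norm distance $b$ satisfies $b\le n\eta H+\gamma b$, so $b\le n\eta H^2$. The corresponding marginal action values differ by at most $n\eta H+\gamma b\le n\eta H^2$. Together with Lemma 1(b), this gives
$$\|\bar Q^{\pi^{(i-1)}}_{i,\bar\pi}-\bar Q_i^t\|_\infty\le n\eta H^2+\Lambda\le\tau/4.$$

Apply (3) to the step from $\pi^{(i-1)}$ to $\pi^{(i)}$. At a state where agent $i$ does not move, $w(s)=0$. At a state where it moves,
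$$w(s)\ge\eta\big(g_i^t(s)-\tau/2\big)\ge\eta g_i^t(s)/2.$$
Every term of the series in (3) is therefore nonnegative. Keeping only $h=0$, using the potential property and summing over $i$, we obtain
$$\Phi_{\bar\pi}^{\pi^{t+1}}(s)-\Phi_{\bar\pi}^{\pi^t}(s)\ge\frac\eta2\sum_i\hat g_i^t(s).$$
Summing over rounds shows that, for every state $s$,
$$\sum_{t\ge1}\sum_i\hat g_i^t(s)\le\frac{2C_\Phi}{\eta}=\frac{16nC_\Phi H^3}{\epsilon}.\tag{4}$$

**Regret.** Now apply (3) in the deployed game $\mathcal G(\pi^t)$. A deviation of agent $i$ with discounted state distribution $d$ gains at most
$$H\sum_sd(s)g_i^t(s)\le\epsilon+H\sum_sd(s)\hat g_i^t(s).\tag{5}$$
For any $\kappa'>\tilde\kappa$, there is a single distribution $\nu$ with $d\le\kappa'\nu$ for all such $d$. Hence
$$\mathrm{Gap}(\pi^t)\le\epsilon+H\kappa'\sum_s\nu(s)\sum_i\hat g_i^t(s).$$
Average over $t$, apply (4), and let $\kappa'\downarrow\tilde\kappa$.

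**Last iterate.** Call round $t$ active if some $\hat g_i^t(s)$ is nonzero. An active round has $\sum_{i,s}\hat g_i^t(s)>\tau$. By (4), there are at most $16SnC_\Phi H^4/\epsilon^2$ active rounds. After an inactive round, the profile and hence the feedback are unchanged, so all later rounds are inactive. By (5), the resulting profile is an $\epsilon$-PSE. ∎

### A.3 Approximate Best Responses: Proof of Lemma 2

All norms in this proof are sup norms. Put $\beta=\epsilon/(14H)$. Each pair $(q_k,v_k)$ is a convex combination of observed pairs, so
$$\|q_k-r-\gamma Pv_k\|\le\beta.\tag{6}$$

Define $F_\tau(q)(s)=\tau\ln\sum_ae^{q(s,a)/\tau}$, and let $\sigma\propto e^{q/\tau}$ at each state. Both $(F_\tau(q)-\langle\sigma,q\rangle)/\tau$ and $\partial_\tau F_\tau(q)$ equal the entropy of $\sigma$, which lies in $[0,\ell]$.

Let $R_k=F_{\tau_k}(q_k)-v_k$. We prove by induction that
$$\|R_k\|\le\epsilon_k\qquad(0\le k\le K).\tag{7}$$
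For $k=0$, we have $\|R_0\|\le H+\tau_0\ell=3H/2\le\epsilon_0$.

Assume (7) for some $k<K$. Since $\epsilon_k>\epsilon/(5H)$, we have $\beta\le3\epsilon_k/8$. Write
$$\sigma=\sigma^{k+1},\qquad W=Q_{k+1}-q_k,\qquad B=F_{\tau_k}(q_k)-\langle\sigma,q_k\rangle\in[0,\epsilon_k/4].$$
Then $V_{k+1}-v_k=\langle\sigma,W\rangle+B+R_k$. By (6) and the hypothesis on $Q_{k+1}$,
$$\|W\|\le2\beta+\gamma\|V_{k+1}-v_k\|\le\tfrac34\epsilon_k+\gamma\|W\|+\tfrac54\epsilon_k.$$
Thus $\|W\|\le2H\epsilon_k$.

At each state, $F_{\tau_k}(q_k+\alpha W)-F_{\tau_k}(q_k)=\tau_k\ln\mathbb E_\sigma e^{\alpha W/\tau_k}$. Jensen's inequality and Hoeffding's lemma therefore give
$$F_{\tau_k}(q_{k+1})=F_{\tau_k}(q_k)+\alpha\langle\sigma,W\rangle+E,$$
where
$$0\le E\le\frac{\alpha^2\|W\|^2}{2\tau_k}\le8\alpha^2H^2\ell\,\epsilon_k=\frac{\alpha\epsilon_k}2.$$
Subtracting $v_{k+1}=v_k+\alpha(\langle\sigma,W\rangle+B+R_k)$ cancels the first-order term:
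$$F_{\tau_k}(q_{k+1})-v_{k+1}=(1-\alpha)R_k-\alpha B+E.$$
Lowering the temperature from $\tau_k$ to $\tau_{k+1}$ decreases the left side by an amount between $0$ and $(\tau_k-\tau_{k+1})\ell=\alpha\epsilon_k/16$. Hence
$$-\Big(1-\alpha+\frac\alpha4+\frac\alpha{16}\Big)\epsilon_k\le R_{k+1}\le\Big(1-\alpha+\frac\alpha2\Big)\epsilon_k.$$
Both bounds have magnitude at most $(1-\alpha/4)\epsilon_k=\epsilon_{k+1}$. This proves (7).

Since $0\le F_{\tau_K}(q_K)-\max_aq_K\le\epsilon_K/4$, we obtain
$$\|\max_aq_K-v_K\|\le\tfrac54\epsilon_K\le\frac{\epsilon}{4H}.$$
Let $\mathcal T$ be either the Bellman optimality operator or the Bellman operator of $\hat\sigma$. In both cases, (6) gives $\|\mathcal Tv_K-\max_aq_K\|\le\beta$. As $\mathcal T$ is a $\gamma$-contraction, its fixed point lies within
$$H\|\mathcal Tv_K-v_K\|\le\frac\epsilon4+\frac\epsilon{14}<\frac\epsilon3$$
of $v_K$. ∎

### A.4 Staggered Updates: Proof of Theorem 2

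Consider a block of agent $i$ that starts from the incumbent profile $\pi$. The other agents play $\pi_{-i}$ throughout the block. By Lemma 1(a) and $\Lambda\le\epsilon/14$, Lemma 2 applies to the MDP induced by $\pi_{-i}$ in $\mathcal G(\bar\pi)$, for *every* choice of $\bar\pi$.

**Accepted proposals.** Fix one $\bar\pi$ for the entire run. If (2) holds, then Lemmas 2 and 1(b) give
$$V_{i,\bar\pi}^{\hat\sigma,\pi_{-i}}(\rho)\ge v_K(\rho)-\frac\epsilon3>V_0(\rho)+\frac\epsilon3\ge V^\pi_{i,\bar\pi}(\rho)+\frac\epsilon3-\Lambda\ge V^\pi_{i,\bar\pi}(\rho)+\frac\epsilon4.$$
Each acceptance thus raises $\Phi_{\bar\pi}(\rho)$, evaluated at the incumbent profile, by more than $\epsilon/4$. There are at most $4C_\Phi/\epsilon<J$ acceptances, so some sweep contains none.

**A sweep without acceptances.** Let $\pi$ be the incumbent profile during such a sweep. Apply Lemma 2 with $\bar\pi=\pi$. In block $i$, we have $V_0=V^\pi_{i,\pi}$ exactly, and (2) fails. Therefore
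$$\max_{\pi_i'}V_{i,\pi}^{\pi_i',\pi_{-i}}(\rho)\le v_K(\rho)+\frac\epsilon3\le V^\pi_{i,\pi}(\rho)+\epsilon.$$
This holds for every $i$, so $\pi$ is an $\epsilon$-PSE.

A sweep is a deterministic function of the incumbents at its start. All remaining sweeps therefore repeat this one, and the final incumbent profile is $\pi$. Finally, $\epsilon\le C_\Phi$ gives $J\le5C_\Phi/\epsilon$, which yields the bound on $T_0$. ∎

### A.5 The Hard Instance: Proof of Lemma 3

**Step 1: A map on a cone.** Index the coordinates of $\mathbb R^{L+1}$ by $0,\dots,L$. Let $p(j)$ be the $j$-th unit vector, and extend $p$ to $[0,L]$ by linear interpolation. Then
$$\min\{|\xi-\xi'|,1\}\le\|p(\xi)-p(\xi')\|_1\le2|\xi-\xi'|.$$
To check the lower bound, note that the distance is $2|\xi-\xi'|$ on a common segment. On adjacent segments, the two outer coordinates alone contribute $|\xi-\xi'|$. Otherwise the supports are disjoint.

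Let $\mathcal C=\{w\,p(\xi):w\in[0,2],\ \xi\in[0,L]\}$. For $z=w\,p(\xi)$ and $z'=w'p(\xi')$, we have
$$|w-w'|\le\|z-z'\|_1,\qquad w\min\{|\xi-\xi'|,1\}\le2\|z-z'\|_1.\tag{8}$$
The first inequality holds because $w=\|z\|_1$. The second follows from $w\|p(\xi)-p(\xi')\|_1\le\|z-z'\|_1+|w-w'|$.

Define $h(w\,p(\xi))=R\,p(\Xi)$, where
$$R=1-\big(1-8|w-\tfrac14|\big)_+\min\{\xi,1\},\qquad
\Xi=\begin{cases}0,&w\le\frac14,\\ \mathrm{clip}_{[0,L]}\big(\xi+\mathrm{clip}_{[-1,1]}(8w-5)\big),&w>\frac14.\end{cases}$$
For $w\le1/8$ we have $h=p(0)$, so $h$ is well defined at the origin. It is continuous at $w=1/4$: if $\xi\le1$, both branches give $\Xi=0$, and if $\xi\ge1$, then $R=0$. Also $\|h\|_1\le1$.

*The map $h$ is 64-Lipschitz in $\ell_1$.* For fixed $\xi$, only $R$ varies on each of the intervals $[0,\frac14]$ and $(\frac14,\frac12]$, and only $\Xi$ varies on $[\frac12,2]$. So $h$ is 16-Lipschitz in $w$. For fixed $w$, it is 3-Lipschitz in $\xi$ and changes by at most $2$. Thus
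$$\|h(z)-h(z')\|_1\le16|w-w'|+3\min\{|\xi-\xi'|,1\}.$$
If $w,w'\le1/8$, the left side is zero. Otherwise (8) bounds the right side by $64\|z-z'\|_1$.

*If $z_L=0$, then $\|h(z)-z\|_1\ge1/64$.* We may take $\xi\le L-1$. There are four cases.

- If $w\le\frac18$ or $\frac12\le w\le\frac34$, then $R=1$, so $R-w\ge\frac14$.
- If $\frac18\le w\le\frac12$ and $\xi\le\frac14$, then $R\ge\frac34$, so $R-w\ge\frac14$.
- If $\frac18\le w\le\frac12$ and $\xi\ge\frac14$, then $\Xi\in\{0,(\xi-1)_+\}$, so $\xi-\Xi\ge\frac14$.
- If $w\ge\frac34$, then $\Xi=\xi+1$.

In each case, (8) applied to $z$ and $h(z)$ gives the claim.

**Step 2: Encoding and decoding.** Draw $u_0,\dots,u_L$ independently and uniformly from $\{\pm1\}^d$. Put $\zeta=2^{-9}$, $Uz=\sum_jz_ju_j$ and $\|y\|_{\rm av}=\|y\|_1/d$. For $y\in[-1,1]^d$, define
$$c_j(y)=\Big(\frac{\langle y,u_j\rangle}d-\zeta\Big)_+,\qquad Z_j(y)=\Big(c_j(y)-\max_{k:|k-j|\ge2}c_k(y)\Big)_+,$$
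where an empty maximum is $0$.

If $|j-k|\ge2$, then $Z_j$ and $Z_k$ cannot both be positive. Since also $Z_j\le1$, we have $Z(y)\in\mathcal C$. Each $Z_j$ is 2-Lipschitz in $\|\cdot\|_{\rm av}$, and $Z(y)-Z(y')$ has at most four nonzero entries. Hence
$$\|Z(y)-Z(y')\|_1\le8\|y-y'\|_{\rm av}.$$
The map $f=U\circ h\circ Z$ therefore takes values in $[-1,1]^d$ and satisfies
$$\|f(y)-f(y')\|_\infty\le512\|y-y'\|_{\rm av}.\tag{9}$$

Let $\mathcal E$ be the event that $|\langle u_j,u_k\rangle|\le\zeta d$ for all $j\ne k$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $L(L+1)e^{-d/2^{19}}\le2L^2e^{-d/2^{19}}$.

On $\mathcal E$, every $z\in\mathcal C$ with $\|z\|_1\le1$ satisfies $z_j-2\zeta\le c_j(Uz)\le z_j$. Thus $c(Uz)$ is supported within the support of $z$. It follows that $Z(Uz)=c(Uz)$ and $\|Z(Uz)-z\|_1\le4\zeta$.

Now suppose that $c_L(y)=0$, and put $z=Z(y)$. Then $z_L=0$, so Step 1 gives, on $\mathcal E$,
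$$\frac1{64}\le\|z-h(z)\|_1\le\|Z(y)-Z(f(y))\|_1+\|Z(Uh(z))-h(z)\|_1\le8\|y-f(y)\|_{\rm av}+\frac1{128}.$$
We conclude that, on $\mathcal E$,
$$c_L(y)=0\quad\Longrightarrow\quad\|y-f(y)\|_{\rm av}\ge2^{-10}=4/m.\tag{10}$$

**Step 3: From fixed points to best responses.** Index $x\in[-1,1]^N$ by pairs $(k,l)\in[d]\times[m]$. Define
$$y_k=\frac1m\sum_lx_{kl},\qquad\theta_l=-1+\frac{2l-1}m,\qquad\psi_{kl}(x)=f_k(y)-\theta_l.$$
Property (i) follows from (9).

Let $b_{kl}=1$ if $\psi_{kl}(x)>0$, and let $b_{kl}=-1$ otherwise. The thresholds $\theta_l$ are the midpoints of $m$ equal subintervals of $[-1,1]$. Hence $|\frac1m\sum_lb_{kl}-f_k(y)|\le1/m$, and for each $k$ at most one $l$ has $|\psi_{kl}|<1/m$. Therefore
$$|f_k(y)-y_k|\le\frac1m+\frac1m\sum_l|b_{kl}-x_{kl}|\le\frac3m+\sum_l|\psi_{kl}|\,|b_{kl}-x_{kl}|.$$
Since $|\psi_{kl}|\,|b_{kl}-x_{kl}|=|\psi_{kl}|-x_{kl}\psi_{kl}$, averaging over $k$ gives
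$$\|f(y)-y\|_{\rm av}\le3/m+m\,\mathrm{Res}(x).$$
By (10), on $\mathcal E$ the condition $c_L(y)=0$ implies $\mathrm{Res}(x)\ge m^{-2}=2^{-24}$.

**Step 4: The last codeword stays hidden.** For $1\le t\le L$, define $f^{(t)}$ like $f$, but with $c_j$ replaced by $0$ for all $j\ge t$. The decoded point is then supported on $\{0,\dots,t-1\}$, and its image under $h$ is supported on $\{0,\dots,t\}$. So $f^{(t)}$ depends only on $u_0,\dots,u_t$.

Consider an auxiliary run of the algorithm, with the same random seed, in which query $t$ is answered using $f^{(t)}$ in place of $f$. Let $y^t$ be the vector of group averages of its $t$-th query. This vector is independent of $u_t,\dots,u_L$. By Hoeffding's inequality and a union bound, with probability at least $1-L^2e^{-d/2^{19}}$,
$$c_j(y^t)=0\qquad\text{for all }1\le t\le j\le L.$$
On this event, $f^{(t)}(y^t)=f(y^t)$ for every $t$. By induction, the auxiliary and true runs coincide, and every query has $c_L(y^t)=0$. Intersecting with $\mathcal E$ and applying Step 3 proves (ii). ∎

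### A.6 Hard Games: Proofs of Theorem 3 and Corollary 1

We apply Lemma 3 with $L=\lfloor e^{d/2^{21}}\rfloor$. Its failure probability is then at most $3e^{-d/2^{20}}$, which is below $0.1$ for large $d$. In all constructions the actions are $\pm1$. The *bias* of agent $i$ at state $s$ is $\pi_i(+1|s)-\pi_i(-1|s)$. The bias vectors of two profiles are at Euclidean distance $\sqrt2\|\pi-\pi'\|_2$.

*Proof of Theorem 3.* Take $d=\lfloor nS/m\rfloor$, so that $nS/2\le N\le nS$. Identify the $N$ coordinates with distinct agent–state pairs, and let $x(\pi)$ list the biases at these pairs. Put $\psi_{i,s}=0$ at all remaining pairs. Let $\rho$ and every transition distribution be uniform, and set
$$r_{i,\bar\pi}(s,a)=\frac12+\frac\lambda4\,a_i\,\psi_{i,s}(x(\bar\pi)),\qquad\lambda=\frac{\delta\sqrt{nS}}{256H}\le1.$$
These rewards lie in $[0,1]$. In a fixed game $\mathcal G(\bar\pi)$, the value of agent $i$ depends only on $\pi_i$. Hence $\sum_iV_{i,\bar\pi}$ is a potential.

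By Lemma 3(i) and the Cauchy–Schwarz inequality,
$$D(\pi,\pi')\le128H\lambda\,\frac{\sqrt2\|\pi-\pi'\|_2}{\sqrt N}\le\frac{256H\lambda}{\sqrt{nS}}\|\pi-\pi'\|_2=\delta\|\pi-\pi'\|_2.$$
So Assumption 1 holds.

The state is uniform at every step, and a best response plays the sign of $\psi_{i,s}$. Bounding the largest gain of an agent from below by the average gain gives
$$\mathrm{Gap}(\pi)\ge\frac{H\lambda}4\cdot\frac N{nS}\,\mathrm{Res}(x(\pi))\ge\frac{H\lambda}8\,\mathrm{Res}(x(\pi)).$$
One evaluation of $\psi$ determines all of $\mathcal G(\pi)$, so Lemma 3(ii) applies to any fully informed learner. With probability at least $0.9$, its first $L$ deployments all have gap at least $2^{-27}H\lambda=2^{-35}\delta\sqrt{nS}$.

This probability is over both $\psi$ and the learner's randomness. By averaging, some fixed realization of $\psi$ has the same property. Since $d\ge nS/2^{13}$, we may take $c=2^{-34}$. ∎

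*Proof of Corollary 1.* For (a), use the game above with $n=1$ and $\delta=\delta_{r,p}/\sqrt{2S}$. Its reward array has $2S$ entries, each of which is $(\delta/H)$-Lipschitz. Euclidean sensitivity therefore holds with $\omega_r=\delta_{r,p}/H$ and $\omega_p=0$. The gap is at least $2^{-35}\delta\sqrt S\ge2^{-36}\delta_{r,p}$.

For (b), take $d=\lceil\ln^2S\rceil$. For large $S$ we have $S\ge4N$, so $q:=\lfloor S/N\rfloor-2\ge S/(4N)$. For each coordinate $j\in[N]$, create $q$ choice states with zero reward and two absorbing states $(j,\pm1)$. At these choice states, action $b$ leads to $(j,b)$. Let $\rho$ be uniform on all choice states, and let any remaining states be unreachable with zero reward.

Let $x_j(\pi)$ be the average bias over the choice states of coordinate $j$. For $\lambda\in(0,1]$, give the state $(j,b)$ the reward $\frac12+\frac\lambda4\,b\,\psi_j(x(\bar\pi))$. Then
$$\mathrm{Gap}(\pi)=\frac{\gamma H\lambda}4\,\mathrm{Res}(x(\pi)),\qquad\frac{\|x(\pi)-x(\pi')\|_1}N\le\sqrt{\frac2{qN}}\,\|\pi-\pi'\|_2\le\sqrt{\frac8S}\,\|\pi-\pi'\|_2.$$
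Only $4N$ reward entries vary. Euclidean sensitivity therefore holds with $\delta_{r,p}=128H\lambda\sqrt{32N/S}$, and any sufficiently small $\delta_{r,p}$ arises from some $\lambda\le1$. By Lemma 3(ii) and averaging, the gap is $\Omega(\gamma\delta_{r,p}\sqrt{S/d})$ for $e^{\Omega(d)}$ rounds with probability at least $0.9$. ∎

### A.7 A Cycle of INPG: Proof of Proposition 1

Take $\gamma=0$ and actions $\pm1$. Let $z_i=\ln(\pi_i(+1)/\pi_i(-1))$, and let $\tilde z$ be $z$ clipped to $[-3,3]^2$. Then $\tilde z$ is a Lipschitz function of $\pi$ with a universal constant.

Let $z^\circ=(1,0)$, and let $O$ be the rotation of the plane by the angle $\eta/10$. Define
$$G(\pi)=\frac1\eta(O-I)(\tilde z-z^\circ),\qquad r_{1,\pi}(a)=r_{2,\pi}(a)=\frac12+\frac12\langle a,G(\pi)\rangle.$$
The matrix $(O-I)/\eta$ multiplies all lengths by $2\sin(\eta/20)/\eta\in[0.099,0.1]$. Since $\|\tilde z-z^\circ\|_2\le5$, we have $\|G\|_2\le1/2$. Thus the rewards lie in $[0,1]$, and their Euclidean sensitivity is bounded independently of $\eta$.

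In these coordinates, INPG is the iteration $z^{t+1}=z^t+\eta G(\pi^t)$. Starting from $z^1=0$, induction gives
$$z^{t+1}-z^\circ=O(z^t-z^\circ).$$
Indeed, the iterates remain on the unit circle about $z^\circ$, where the clipping is inactive. Hence $|z_i^t|\le2$, and every action has probability at least $1/(1+e^2)>1/9$.

On this circle, some agent $i$ has $|G_i|\ge0.099/\sqrt2$. By switching to its better action, that agent gains at least $|G_i|/9>1/200$. ∎
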